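# Lower bounds for polynomial regression under Markov random fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blais, O'Donnell, and Wimmer [BOW08] proved that, for any fixed accuracy, polynomial regression of constant degree agnostically learns threshold functions under every product distribution. They asked about distributions with dependent attributes. We show that their theorem extends to all Markov random fields on a family of graphs if and only if the family has bounded *treedepth*.

The theorem already fails for trees with binary attributes, and for Markov chains with $O(\log n)$ states. In both cases some threshold function has $L_1$ distance $1-n^{-\Omega(1)}$ from every polynomial of degree $c\log n$, and the logarithm is optimal. For every graph $G$, with arbitrary finite attribute sets allowed, the worst-case degree for constant error exceeds the treewidth of $G$ and lies between $\Omega(\sqrt{\mathrm{td}(G)})$ and $O(\mathrm{td}(G))$. Over all graphs of treedepth at most $h$, the worst-case degree for approximating a function of $k$ threshold functions to squared error $\epsilon\le 1/4$ is $\Theta(hk^2/\epsilon^2)$. The lower bounds apply to polynomial approximation and regression, not to arbitrary learning algorithms.

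## 1 Introduction

We consider instances from a finite product set $\mathcal X=\prod_{v\in V}X_v$, whose $n$ attributes are indexed by the vertices of a graph $G=(V,E)$. A distribution $\mathcal D$ on $\mathcal X$ is a *$G$-field* (a pairwise Markov random field) if

$$\mathcal D(x)\ \propto\ \prod_{v\in V}\phi_v(x_v)\prod_{uv\in E}\phi_{uv}(x_u,x_v)$$

for some nonnegative factors $\phi$. Edgeless graphs give the product distributions, and paths give the Markov chains, not necessarily time-homogeneous.

A function on $\mathcal X$ has *order $d$* if it is a sum of functions that each depend on at most $d$ attributes. Equivalently, it is a polynomial of degree at most $d$ in the $N=\sum_v|X_v|$ indicators $\mathbf 1[x_v=a]$. The algorithm we study is *degree-$d$ polynomial regression*:

> 1. Find a function $p$ of order $d$ with the least $L_1$ loss, or the least hinge loss, on the training sample.
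> 2. Return $\mathrm{sgn}(p-\theta)$ for the empirically best $\theta\in[-1,1]$.

The guarantee of [BOW08] places no condition on the factors $\phi_v$. We ask which graphs allow such a guarantee when the factors $\phi_{uv}$ are unrestricted as well.

### 1.1 The learning framework

The learner receives independent examples $(x,y)$, where $x\sim\mathcal D$ and the label $y\in\{-1,1\}$ has an arbitrary conditional distribution. It *agnostically learns* a class $\mathcal C$ if its expected error is at most $\mathrm{Opt}+\epsilon$, where $\mathrm{Opt}=\min_{f\in\mathcal C}\Pr[f(x)\ne y]$.

A *linear form* is a function $S(x)=\sum_v w_v(x_v)$ with real $w_v$. A *threshold function* is the sign of a linear form, with $\mathrm{sgn}(0)=1$. Regression is analyzed through the following result, whose original proof uses only the $L_1$ hypothesis stated here.

**Theorem 1.1 ([KKMS05])** *Suppose that for every $f\in\mathcal C$ some $p$ of order $d$ has $\mathbf E|f-p|\le\epsilon$. Then degree-$d$ regression with $L_1$ loss has expected error $\mathrm{Opt}+O(\epsilon)$, using $\mathrm{poly}(N^d/\epsilon)$ time and examples.*

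Accordingly, let $\mathrm{ord}(G)$ be the least $d$ such that, under every $G$-field, every threshold function $f$ has an order-$d$ approximator $p$ with $\mathbf E|f-p|\le 1/4$.

### 1.2 What is known for dependent attributes

Peres [Per04] bounded the noise sensitivity of threshold functions on the uniform cube. The method of Klivans, O'Donnell, and Servedio [KOS04] turns this into squared error $\epsilon$ at order $O(k^2/\epsilon^2)$ for any function of $k$ of them. The same holds under all product distributions [BOW08].

Wimmer [Wim10] went on to treat permutation-invariant distributions. Kanade and Mossel [KM15] studied learning under Markov random fields, assuming spectral properties of the Gibbs sampler. The closest positive result we know is due to Chandrasekaran, Gaitonde, Moitra, and Vasilyan [CGMV26]. They obtain degree $\tilde O(k^2/\epsilon^2)$ for high-temperature Ising models, including those of bounded width that satisfy a Poincaré inequality under all pinnings. See also [FYYZ26] for circuits. These results on graphical models all restrict the interactions.

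On the negative side, Feldman and Kothari [FK15] gave a symmetric distribution under which a disjunction needs $L_1$ degree $\Omega(\sqrt n)$. Bun and Steinke [BS14] ruled out approximation by polynomials in real variables under certain heavy-tailed distributions. Neither result concerns a prescribed sparse graph of categorical attributes. Koehler and Mossel [KM22] proved degree lower bounds on trees, for estimating an unobserved root from the leaves. In our setting every vertex is observed and the target is a threshold function.

### 1.3 Overview of the consequences for learning

Markov chains and tree models are two of the simplest relaxations of independence. For each we give an example with $\mathrm{Opt}=n^{-\Omega(1)}$ on which regression of degree $c\log n$ fails completely. With probability tending to 1 as the sample grows, it returns a constant hypothesis, whose error is nearly $1/2$. Thus the algorithm needs $n^{\Omega(\log n)}$ features even to learn weakly.

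Bounded treewidth is therefore not enough for constant degree, and the right condition is bounded treedepth. If $G$ has treedepth $h$, regression learns functions of $k$ threshold functions in time $N^{O(hk^2\log(2/\epsilon)/\epsilon^2)}$, without knowing $G$. If a family of graphs has unbounded treedepth, no constant degree works, even with attribute sets of size $O(\log n)$.

### 1.4 Outline of technical results

Section 2 shows that inapproximability makes the algorithm itself fail. Section 3 treats the model case.

**Theorems 3.1 and 3.2** *For each $h\ge1$ there are a binary field on a tree with fewer than $3\cdot2^h$ vertices, and a Markov chain of length $2^h$ with $h+2$ states. Under each, some threshold function $f$ satisfies $\mathbf E|f-p|\ge1-4\cdot2^{-h/512}$ for every $p$ of order at most $h/4096$.*

Section 4 passes to general graphs. Its main construction turns a bramble, the standard witness of large treewidth, into a secret-sharing scheme that is a $G$-field and is decoded by a linear form. This construction uses very large finite attribute sets.

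**Theorem 4.5** *There are absolute constants $c,C>0$ such that every graph $G$ satisfies*

$$\max\Big\{\mathrm{tw}(G)+1,\ \frac{c\cdot \mathrm{td}(G)}{\mathrm{tw}(G)+1}\Big\}\ \le\ \mathrm{ord}(G)\ \le\ C\cdot\mathrm{td}(G).$$

In particular $\mathrm{ord}(G)=\Omega(\sqrt{\mathrm{td}(G)})$ always, and $\mathrm{ord}(G)=\Theta(\mathrm{td}(G))$ for every forest. We then determine the joint dependence on all three parameters.

**Theorems 4.7 and 5.4** *Let $h,k\ge1$ and $0<\epsilon\le1/4$. Over all fields on graphs of treedepth at most $h$, the worst-case order needed to approximate a function of $k$ threshold functions to squared error $\epsilon$ is $\Theta(hk^2/\epsilon^2)$. The lower bound holds on a forest.*

The upper bounds are proved in Section 5, from a version of Peres's theorem in which the noise resamples whole subtrees.

## 2 Graphs and hidden labels

### 2.1 Graph parameters

An *elimination forest* for $G$ is a rooted forest on $V$ in which every edge of $G$ joins a vertex to one of its ancestors. Its *height* is the largest number of vertices on a path from a root to a leaf. The *treedepth* $\mathrm{td}(G)$ is the least height of an elimination forest. We write $\mathrm{tw}(G)$ for the treewidth, which we use only through Theorems 4.1 and 4.4.

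We need two standard facts. A tree on $m$ vertices has treedepth at most $1+\log_2m$, by repeatedly deleting centroids. Also, $G$ contains a path with at least $\mathrm{td}(G)$ vertices, because a depth-first search forest is an elimination forest.

### 2.2 Hidden labels

The next notion is a form of the bounded indistinguishability of Bogdanov, Ishai, Viola, and Williamson [BIVW16], with the distribution of $x$ prescribed.

**Definition 2.1** *A label $y\in\{-1,1\}$, jointly distributed with $x$, is* $d$-hidden *if it is uniform and independent of $x_D$ whenever $|D|\le d$. Equivalently, $\mathbf E[y\,p(x)]=0$ for all $p$ of order $d$.*

**Proposition 2.2** *Let $f:\mathcal X\to\{-1,1\}$. Then $\mathbf E|f-p|\ge1-2\eta$ for all $p$ of order $d$ if and only if some $d$-hidden label has $\Pr[y\ne f(x)]\le\eta$.*

**Proof:** By linear programming duality, $\min_p\mathbf E|f-p|$ is the maximum of $\mathbf E[fg]$ over all $g:\mathcal X\to[-1,1]$ orthogonal to the functions of order $d$. These $g$ are exactly the conditional means $\mathbf E[y\mid x]$ of $d$-hidden labels, and $\mathbf E[fg]=1-2\Pr[y\ne f(x)]$. □

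**Proposition 2.3** *Suppose the conditions of Proposition 2.2 hold with $0<\eta<1/3$. Then there is a label $y'$ with $\Pr[y'\neq f(x)]\le3\eta$ on which degree-$d$ regression, with either loss, has error at least $(1-\eta)/2$ with probability tending to 1 as the sample size grows.*

**Proof:** Using independent randomness, let $y'$ equal $y$, $+1$, or $-1$ with probabilities $1-3\eta$, $2\eta$, and $\eta$. Both losses, $\ell(t,y)=|t-y|$ and $\ell(t,y)=\max(0,1-ty)$, satisfy

$$\ell(t,y)\ge1-ty,\qquad 2\ell(t,1)+\ell(t,-1)\ge2+|t-1|,$$

with equality at $t=1$. Since $\mathbf E[yp]=0$ for $p$ of order $d$, we get

$$\mathbf E[\ell(p,y')-\ell(1,y')]\ge\eta\,\mathbf E|p-1|.$$

With probability tending to 1, each atom of $(x,y')$ has empirical frequency within a factor $1\pm\eta/2$ of its probability. As $\ell$ is 1-Lipschitz, the empirical version of the left side is then at least $(\eta/2)\mathbf E|p-1|$ for every $p$. So every empirical minimizer equals 1 on the support of $\mathcal D$, and the hypothesis is constant there. Finally, $\mathbf E[y']=\eta$. □

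**Observation 2.4** *Our examples use factors that vanish, but this is inessential. For any $\gamma>0$, adding a small enough constant to every factor gives a strictly positive field $\mathcal D'\ge(1-\gamma)\mathcal D$. Lower bounds on approximation error survive up to the factor $1-\gamma$.*

## 3 Threshold functions on trees and chains

The hard function is a decision list, similar to Beigel's ODD-MAX-BIT [Bei94]. It reports a random sign attached to the leftmost surviving leaf of a percolation process. To recognize that leaf, one must examine a separate branch at each of $\Omega(h)$ levels.

**Theorem 3.1** *For each $h\ge1$ there is a field with binary attributes, on a tree of maximum degree at most 3 with fewer than $3\cdot2^h$ vertices, and a threshold function $f$, such that*

$$\mathbf E|f-p|\ge1-4\cdot2^{-h/512}\quad\text{for every }p\text{ of order }d\le h/4096.$$

**Proof:** Take the complete binary tree on the strings $\{0,1\}^{\le h}$. Call the strings of length $h$ *leaves*, and attach one extra vertex $u^+$ to each leaf $u$. Put $\beta=1/64$. For each string $v$ ending in 0, draw a bit $b_v$ with $\Pr[b_v=0]=\beta$. For each leaf $u$, draw a uniform sign $\xi_u$. All draws are independent. Define

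$$x_\varnothing=1,\qquad x_{v0}=x_v\,b_{v0},\qquad x_{v1}=x_v,\qquad x_{u^+}=x_u(1+\xi_u)/2.$$

This is a field on the tree. Call $v$ *alive* if $x_v=1$. Every alive string has an alive leaf below it, reached by appending 1's.

Let the *winner* be the lexicographically first alive leaf, and let $i(u)$ be the lexicographic rank of $u$. Since $2x_{u^+}-x_u=x_u\xi_u$, the threshold function

$$f=\mathrm{sgn}\Big(\sum_u2^{-i(u)}(2x_{u^+}-x_u)\Big)$$

equals the sign $\xi_u$ of the winner.

The winner is found by descending from the root and appending 0 whenever that child is alive. Its digits are therefore independent, each equal to 1 with probability $\beta$. The indicator that $u$ wins is

$$W_u=x_u\prod_{v\in L(u)}(1-b_v),\qquad L(u)=\{u_1\cdots u_{j-1}0:\ u_j=1\}.$$

Here $|L(u)|=|u|$, the number of 1's in $u$. Call $u$ *typical* if $|u|\ge h/128$, and let $f'=\sum_{u\text{ typical}}\xi_uW_u$. Then $|f'|\le1$, and the Chernoff bound gives $\mathbf E[f'f]\ge1-e^{-h/512}$. We will show that $f'$ has small correlation with $p$.

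Write $1-b_v=\beta+c_v$, so that $\mathbf E[c_v]=0$ and $|c_v|\le1$. Truncating the expansion of $W_u$ gives

$$Q_u=x_u\sum_{A\subseteq L(u),\ |A|\le d}\beta^{|u|-|A|}\prod_{v\in A}c_v .$$

No member of $L(u)$ is an ancestor of another, so each attribute depends on at most one of the bits $(b_v)_{v\in L(u)}$. The attribute $x_u$ depends on none of them. Thus if $|A|>d$, any function of $d$ attributes is free of $b_v$ for some $v\in A$, and the mean-zero factor $c_v$ cancels that term. Hence

$$\mathbf E[\xi_uW_u\,p]=\mathbf E[\xi_uQ_u\,p].\tag{1}$$

Pointwise, $|Q_u|\le2^{|u|}\beta^{|u|-d}$. For $t\ge h/128$ we have $\binom ht\le(128e)^t$, and so $\binom ht(2\beta)^{2t}\le(e/8)^t\le2^{-t}$. It follows that for every outcome of the bits $b$,

$$\sum_{u\text{ typical}}Q_u^2\ \le\ 64^{2d}\cdot2\cdot2^{-h/128}.\tag{2}$$

Now fix $b$. The $Q_u$ become constants, and $p$ becomes a polynomial of degree at most $d$ in the uniform signs $\xi$. Such a polynomial satisfies $\|p\|_2\le e^d\|p\|_1$, by hypercontractivity [O'D14, Theorem 9.22]. Apply Cauchy–Schwarz in $\xi$, use (2), and average over $b$. Together with (1), this gives

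$$|\mathbf E[f'p]|\le\sqrt2\,(64e)^d\,2^{-h/256}\,\mathbf E|p|\le\sqrt2\cdot2^{-h/512}\,\mathbf E|p|,$$

where we used $64e<2^8$ and $d\le h/4096$.

If $\mathbf E|p|>2$, then $\mathbf E|f-p|>1$. Otherwise

$$\mathbf E|f-p|\ge\mathbf E[f'(f-p)]\ge1-e^{-h/512}-2\sqrt2\cdot2^{-h/512}\ge 1-4\cdot 2^{-h/512}.\qquad\square$$

**Theorem 3.2** *The conclusion of Theorem 3.1 also holds for a Markov chain of length $2^h$ with $h+2$ states.*

**Proof:** In the construction above, let $z_u\in\{0,\dots,h+1\}$ count the alive non-root vertices on the path from the root to $u^+$. These form an initial segment of the path, so $z_u$ carries the same information as all the attributes on that path.

Given those attributes, the subtrees hanging to the left of the path are independent of the subtrees hanging to the right. The former determine $z_{u'}$ for $u'<u$, and the latter determine $z_{u'}$ for $u'>u$. So $(z_u)$, in lexicographic order, is a Markov chain.

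Since $2x_{u^+}-x_u$ is a function of $z_u$, the function $f$ is a threshold function of $z$. Conversely, each indicator $\mathbf 1[z_u\ge j]$ is one of the tree attributes. Hence a function of order $d$ in $z$ has order $d$ in $x$, and Theorem 3.1 applies. □

**Corollary 3.3** *Suppose $G$ has a subgraph that is a tree of maximum degree at most 3 with at least $2^h$ vertices, where $h\ge 1$. Then the same bound holds for some $G$-field and all $d\le h/12288$, with attribute sets of size at most $(h+2)^3$.*

**Proof:** The closed walk around the tree has at least $2^h$ positions and visits each vertex at most three times. Place the states of the chain at consecutive positions of this walk. Let the attribute of a vertex be the tuple, possibly empty, of states placed there. This is a $G$-field, and $f$ is still a threshold function. A function of order $d$ in the new attributes has order $3d$ in the chain. □

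By Propositions 2.2 and 2.3, regression fails on these examples as described in Section 1.3. A family of unbounded treedepth contains arbitrarily long paths, so Theorem 3.2 also gives the negative half of the treedepth dichotomy.

## 4 Lower bounds for other graphs

### 4.1 Graphs of large treewidth

A *bramble* is a family of connected vertex sets, any two of which intersect or are joined by an edge.

**Theorem 4.1 ([ST93])** *Every graph $G$ has a bramble $B_1,\dots,B_m$ such that each set of at most $\mathrm{tw}(G)$ vertices is disjoint from some $B_i$.*

We will give each $B_i$ one share of the label. First we need a scheme that is perfectly private, yet is usually decoded by addition over the integers.

**Lemma 4.2** *For all $m\ge 1$ and $\eta>0$ there is a finitely supported distribution of $(a,y)\in\mathbb Z^m\times\{-1,1\}$, with rational probabilities, such that $y$ is $(m-1)$-hidden and $\Pr[\sum_ia_i\ne y]\le\eta$.*

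**Proof:** For $\sigma=\pm1$, let $\mu_\sigma$ be the law of $a$ when $a_1,\dots,a_{m-1}$ are independent and uniform on $\{1,\dots,M\}$ and $a_m=\sigma-\sum_{i<m}a_i$. Put $\nu=\mu_1-\mu_{-1}$, so $\|\nu\|_1=2$.

Let $Z_i$ push a signed measure forward under the map that sets $a_i$ to 0. The $Z_i$ are commuting idempotent contractions of $\ell_1$. We have $Z_m\nu=0$. For $i<m$ we have $\|Z_i\nu\|_1\le4/M$, since changing $\sigma$ amounts to shifting the erased coordinate by 2. Therefore $\nu'=\prod_i(I-Z_i)\nu$ satisfies

$$Z_i\nu'=0\ \text{ for all }i,\qquad\|\nu'-\nu\|_1\le2^{m+2}/M.$$

Draw $a$ with probability proportional to $|\nu'(a)|$, and set $y=\mathrm{sgn}\,\nu'(a)$. The identities $Z_i\nu'=0$ say that $y$ is $(m-1)$-hidden.

If $y\ne\sum_i a_i$, then $\nu(a)$ is zero or has sign opposite to $\nu'(a)$, so $|\nu'(a)|\le|\nu'(a)-\nu(a)|$. This event thus has probability at most $\|\nu'-\nu\|_1/\|\nu'\|_1$, which tends to 0 as $M$ grows. □

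The remaining task is to impose this joint distribution through factors on the edges of $G$, without revealing the label. We borrow an idea from secure multiparty computation [BGW88, Mau06]: a quadratic function of additively shared values is a sum of terms that each involve only two shares. In a bramble, any two shares meet at a vertex or across an edge.

**Theorem 4.3** *For every graph $G$ and every $\eta>0$, there are a $G$-field with finite attribute sets, a $\mathrm{tw}(G)$-hidden label $y$, and a linear form $S$ with $\Pr[S(x)\ne y]\le\eta$.*

**Proof:** Take the bramble from Theorem 4.1. It lies in one component, so we may assume that $G$ is connected. Represent the distribution of Lemma 4.2 as $(a(\omega),y(\omega))$ for $\omega$ uniform in a finite set $\Omega$. Let $\mathbb F$ be a prime field whose size exceeds $|\Omega|$ and every $2|a_i(\omega)|$. Each integer $a_i(\omega)$ can then be recovered from its residue.

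*The shares.* A share is a pair $s_i=(r_i,\alpha_i)\in\mathbb F^\Omega\times\mathbb F$. Writing $r=\sum_ir_i$, call $s=(s_1,\dots,s_m)$ *valid* if

$$r(\omega)^2=r(\omega)\ \ \forall\omega,\qquad\sum_\omega r(\omega)=1,\qquad\alpha_i=\sum_\omega r(\omega)a_i(\omega)\ \ \forall i.\tag{3}$$

These equations say that $r$ is the indicator vector of a single $\omega$, and that $\alpha_i=a_i(\omega)$ for this $\omega$. We give $s$ the label $y(\omega)$.

For a uniformly random valid $s$, the point $\omega$ is uniform, and any $m-1$ of the vectors $r_j$ are uniform and independent of $\omega$. Hence, for each $i$, the label is independent of $s_{-i}=(s_j)_{j\ne i}$.

The equations (3) have degree at most two. So they can be written as one equation

$$\sum_{i\le j}\Phi_{ij}(s_i,s_j)=0$$

in a finite vector space $\Gamma$ over $\mathbb F$. Assign each term $\Phi_{ij}$ to a vertex of $B_i\cap B_j$ or, if there is none, to an edge joining $B_i$ to $B_j$. Let $c_v(s)$ and $c_e(s)$ be the sums of the terms assigned to the vertex $v$ and the edge $e$.

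*The field.* The attribute $x_v$ consists of a copy of $s_i$ for each $B_i\ni v$, and an element $t_{v,e}\in\Gamma$ for each edge $e\ni v$. We require adjacent copies of the same share to agree. We also require

$$\sum_{e\ni v}t_{v,e}=c_v(s)\quad(v\in V),\qquad-t_{u,e}-t_{v,e}=c_e(s)\quad(e=uv\in E).\tag{4}$$

Each constraint involves one vertex or the two ends of one edge. So the uniform distribution on satisfying assignments is a $G$-field. Since $B_i$ is connected, all copies of $s_i$ agree.

The system (4) prescribes the net outflows of a $\Gamma$-valued flow on the vertex–edge incidence graph of $G$. On a connected graph such a system is solvable exactly when the outflows sum to zero, as one sees by routing along a spanning tree. The solutions then form a coset of a fixed subgroup. Thus (4) is solvable exactly for valid $s$, always with the same number of solutions, and $s$ is uniform among valid tuples.

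Reading each integer $a_i(\omega)$ at one chosen vertex of $B_i$ gives a linear form $S=\sum_ia_i(\omega)$. It equals $y$ except with probability $\eta$.

*The label is hidden.* Let $|D|\le\mathrm{tw}(G)$, and choose $B_i$ disjoint from $D$. Suppose $s$ and $s'$ are valid and differ only in the $i$th share. Then $c(s')-c(s)$ sums to zero, and it is supported on the vertices of $B_i$ and the edges meeting $B_i$. These vertices and edges induce a connected subgraph of the incidence graph. So there is a flow $t^*$ with outflows $c(s')-c(s)$ that uses only pairs $(v,e)$ with $v\in B_i$.

The map $(s,t)\mapsto(s',t+t^*)$ is a bijection between the assignments for $s$ and those for $s'$, and it changes no attribute outside $B_i$. Consequently the law of $x_D$ given $s$ depends only on $s_{-i}$. Since $y$ is a function of $s$ and is independent of $s_{-i}$, it is independent of $x_D$. □

### 4.2 Graphs of large treedepth

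A theorem of Czerwiński, Nadara, and Pilipczuk shows that one of our two constructions applies to every graph of large treedepth.

**Theorem 4.4 ([CNP21])** *There is a constant $C_0$ such that, for integers $a,b\ge2$, every graph of treedepth at least $C_0ab$ either has treewidth at least $a$, or has a subgraph that is a tree of maximum degree at most 3 and treedepth at least $b$.*

**Theorem 4.5** *There are absolute constants $c,C>0$ such that every graph $G$ satisfies*

$$\max\Big\{\mathrm{tw}(G)+1,\ \frac{c\cdot \mathrm{td}(G)}{\mathrm{tw}(G)+1}\Big\}\ \le\ \mathrm{ord}(G)\ \le\ C\cdot\mathrm{td}(G).$$

**Proof:** Put $a=\mathrm{tw}(G)+1$. Theorem 4.3 with $\eta=1/4$, and Proposition 2.2 with $f=\mathrm{sgn}(S)$, give $\mathrm{ord}(G)\ge a$.

Now put $b=\lfloor\mathrm{td}(G)/(C_0a)\rfloor$. If $G$ is edgeless or $b$ is below a suitable constant, the second lower bound follows from $\mathrm{ord}(G)\ge1$. Otherwise Theorem 4.4 supplies a subtree of maximum degree at most 3 and treedepth at least $b$. This tree has at least $2^{b-1}$ vertices, so Corollary 3.3 gives $\mathrm{ord}(G)>(b-1)/12288$.

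The upper bound is Theorem 5.4 below, with $k=1$. □

### 4.3 The dependence on $k$ and $\epsilon$

To multiply the cost of depth by $k^2/\epsilon^2$, we need a tree on which a hidden label is usually the exact value of a linear form.

**Lemma 4.6** *For all $h\ge1$ and $\eta>0$, there are a field on a rooted tree of height $h$, an $(h-1)$-hidden label $y$, and a linear form $S$ with $\Pr[S(x)\ne y]\le\eta$.*

**Proof:** For $h=1$, take a single uniform sign and let $y$ and $S$ equal it.

Given the construction for $h$, join a new root to the roots of $M$ copies of its tree, where $M$ is large and odd. Give every vertex in the copies an additional state $\bot$ of weight zero. Let $\alpha=\mathbf E[y_1\mathrm{Maj}(y_1,\dots,y_M)]=\Theta(M^{-1/2})$ for independent uniform signs $y_j$, and put $\beta=1/(1+M\alpha)$. The new root behaves as follows.

- It takes each state $j\in\{1,\dots,M\}$ with probability $(1-\beta)/M$. Then copy $j$ is sampled together with its label $y_j$, the other copies are filled with $\bot$, and $y=y_j$.
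- It takes the state $*$ with probability $\beta$. Then all copies are sampled independently, and $y=-\mathrm{Maj}(y_1,\dots,y_M)$.

This is a field on a tree of height $h+1$. Let $S$ be the sum of the copies' linear forms. The probability that $S\ne y$ grows by at most $\beta$, which tends to 0 as $M$ grows.

Let $p$ depend on a set $D$ of at most $h$ attributes. Suppose first that $D$ has at most $h-1$ attributes in each copy. Given the root, the sampled labels are then independent uniform signs, jointly independent of $x_D$. So $\mathbf E[yp]=0$.

Otherwise $D$ lies entirely within one copy $j$. Root states other than $j$ and $*$ contribute nothing. Since $\mathbf E[\mathrm{Maj}\mid y_j]=\alpha y_j$,

$$\mathbf E[yp]=\Big(\frac{1-\beta}M-\beta\alpha\Big)\,\mathbf E[y_j\,p\mid\text{root}=j]=0.$$

Thus $y$ is $h$-hidden. □

**Theorem 4.7** *There is a constant $c>0$ such that the following holds for all $h,k\ge1$ and $0<\epsilon\le1/4$. For some field on a forest of height $h$ and some function $f$ of $k$ threshold functions, every $p$ of order less than $chk^2/\epsilon^2$ has $\mathbf E(f-p)^2>\epsilon$.*

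**Proof:** There is a constant $c_0>0$ such that, for each integer $t\ge1$, majority on a large enough odd number of bits has Fourier weight at least $c_0/\sqrt t$ on degrees $t$ and above [O'D14, Section 5.3]. Let $F:\{-1,1\}^m\to\{-1,1\}$ be the product of $k$ such majorities on disjoint blocks. Its weight on degrees $t$ and above is at least

$$1-(1-c_0/\sqrt t)^k\ \ge\ \tfrac12\min\{1,c_0k/\sqrt t\}.$$

Take $t=\max\{1,\lfloor(c_0k/(4\epsilon))^2\rfloor\}$. The weight is then at least $2\epsilon$; when $t=1$ it equals 1.

Now take $m$ independent copies of the field in Lemma 4.6, with labels $y=(y_1,\dots,y_m)$ and linear forms $S_1,\dots,S_m$. Each majority in $F$ is the sign of a sum of labels. Substituting $S_j$ for $y_j$ therefore gives a function $f$ of $k$ threshold functions, with $\|f-F(y)\|_2\le2\sqrt{m\eta}$.

The law of $x_D$ given $y$ depends on $y_j$ only if $D$ contains at least $h$ attributes of copy $j$. So if $p$ has order less than $ht$, then $\mathbf E[p\mid y]$ has degree less than $t$. By Jensen's inequality,

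$$\|f-p\|_2\ \ge\ \|F(y)-\mathbf E[p\mid y]\|_2-2\sqrt{m\eta}\ \ge\ \sqrt{2\epsilon}-2\sqrt{m\eta}.$$

This exceeds $\sqrt\epsilon$ for small $\eta$, and $ht=\Omega(hk^2/\epsilon^2)$. □

## 5 A matching upper bound

Fix a $G$-field and an elimination forest of height $h$. Let $V_v$ consist of $v$ and its descendants. Call $U\subseteq V$ *closed* if it contains all ancestors of its members.

### 5.1 Orthogonal decomposition along a forest

Given the attributes of the proper ancestors of $v$, the block $x_{V_v}$ is independent of all other attributes. We may therefore generate $x$ from independent seeds $\omega_v$, computing $x_v$ from $\omega_v$ and the ancestors' attributes.

Any function $g$ of the seeds has a Hoeffding decomposition $g=\sum_{A\subseteq V}g^A$ into orthogonal parts, with $\mathbf E[g\mid\omega_U]=\sum_{A\subseteq U}g^A$ (see [BOW08, Section 2]). For closed $U$, let $g_U$ be the sum of those $g^A$ for which $U$ is the smallest closed set containing $A$. The $g_U$ are orthogonal and sum to $g$.

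**Proposition 5.1** *If $f$ is a function of $x$, then $f_U$ is a function of $x_U$.*

**Proof:** For closed $U$, the instance $x$ is determined by $x_U$ and the seeds outside $U$, while $x_U$ is determined by $\omega_U$. So $\mathbf E[f\mid\omega_U]$ is a function of $x_U$. It equals the sum of $f_{U'}$ over closed $U'\subseteq U$. Now use induction on $|U|$. □

### 5.2 Noise sensitivity

Mark each vertex independently with probability $\delta$. Let $R$ be the set of marked vertices with no marked proper ancestor, and let $K=V\setminus\bigcup_{v\in R}V_v$. The set $K$ is closed and determines $R$. Generate $x'$ by keeping the seeds in $K$ and redrawing the rest.

A closed set $U$ lies in $K$ with probability $(1-\delta)^{|U|}$. So for $f:\mathcal X\to\{-1,1\}$,

$$\mathbb{NS}_\delta(f):=\Pr[f(x)\ne f(x')]=\tfrac12\sum_U\big(1-(1-\delta)^{|U|}\big)\|f_U\|_2^2.\tag{5}$$

Applying [BOW08] one level at a time would bound this by $O(h\sqrt\delta)$ for threshold functions, and lead to order $h^2$. To match our lower bounds we need $O(\sqrt{h\delta})$. We begin with a geometric lemma. Write $\mathsf N(z)=z/|z|$ for a Euclidean vector $z$, with $\mathsf N(0)=0$.

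**Lemma 5.2** *Let $a=a_0+\sum_{b\in I}a_b$ be a sum of orthogonal vectors. With $b,c$ ranging over $I$,*

$$\sum_b|\mathsf N(a)-\mathsf N(a-a_b)|^2\le2,$$

$$\sum_{b\ne c}|\mathsf N(a)-\mathsf N(a-a_b)-\mathsf N(a-a_c)+\mathsf N(a-a_b-a_c)|^2\le64.$$

**Proof:** We may assume $|a|=1$. Put $\rho_b=|a_b|^2$, so $\sum_b\rho_b\le1$. The $b$th term of the first sum is at most $2-2\sqrt{1-\rho_b}\le2\rho_b$.

For the second sum, at most three indices $b$ have $\rho_b>1/4$. For each of them, the first inequality applied to $a$ and to $a-a_b$ bounds the sum over $c$ by 8. So ordered pairs containing such an index contribute at most 48.

For any other pair, put $\varphi(t)=(1-t)^{-1/2}$. The vector in question is

$$[\varphi(0)-\varphi(\rho_b)-\varphi(\rho_c)+\varphi(\rho_b+\rho_c)]\,a+[\varphi(\rho_b)-\varphi(\rho_b+\rho_c)]\,a_b+[\varphi(\rho_c)-\varphi(\rho_b+\rho_c)]\,a_c.$$

On $[0,1/2]$ we have $|\varphi'|\le2$ and $|\varphi''|\le5$. The vector's length is thus at most $5\rho_b\rho_c+2\rho_c\sqrt{\rho_b}+2\rho_b\sqrt{\rho_c}\le4\sqrt{\rho_b\rho_c}$. These pairs contribute at most 16. □

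**Theorem 5.3** *Every threshold function $f$ has $\mathbb{NS}_\delta(f)\le24\sqrt{h\delta}$.*

**Proof:** Write $f=\mathrm{sgn}(S)$ with $S=\sum_uw_u(x_u)$. In the first two steps $K$ is fixed. Define

$$\Delta_v=\sum_{u\in V_v}\big(w_u(x_u)-w_u(x'_u)\big)\quad(v\in R),\qquad\psi=\frac{\sum_v\Delta_v}{(\sum_v\Delta_v^2)^{1/2}},$$

with $\psi=0$ if all $\Delta_v$ vanish. Let $g=g^{(K)}=\mathbf E[\psi\mid\omega]$, where $\omega$ denotes the original seeds.

We symmetrize as in [BOW08]. Exchanging the old and new seeds on one block $V_v$ preserves the distribution. It negates $\Delta_v$, and it fixes the other differences and $S(x)+S(x')$. So given $a=(|\Delta_v|)_{v\in R}$ and $S(x)+S(x')$, we may write $\psi=\langle\sigma,\mathsf N(a)\rangle$ with independent uniform signs $\sigma_v$. In particular $\|g\|_2\le1$. Exchanging all blocks shows that $\mathbf E[g\mid\omega_K]=0$, and hence $g_U=0$ whenever $U\subseteq K$.

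*Step 1: $g$ detects changes in $f$.* Under the conditioning above, the indicator of $f(x)\ne f(x')$ is a nondecreasing function of $|\psi|$, so the two are nonnegatively correlated. When $a\ne0$, Khintchine's inequality gives $\mathbf E_\sigma|\psi|\ge1/\sqrt2$. When $a=0$, we have $f(x)=f(x')$. Therefore

$$\langle f,g\rangle=\tfrac12\mathbf E[(f(x)-f(x'))\psi]=\mathbf E\big[\mathbf 1_{f(x)\ne f(x')}|\psi|\big]\ge\tfrac1{\sqrt2}\Pr[f(x)\ne f(x')].\tag{6}$$

*Step 2: $g$ has low order within $K$.* For $b\in K$, let $L_b$ be the identity minus the operator that averages out the seeds in $V_b$. These are commuting orthogonal projections, and $L_bg=\sum_{U\ni b}g_U$. If $K_j$ is the set of vertices of $K$ at depth $j$, then

$$\sum_U|U\cap K_j|^2\|g_U\|_2^2=\sum_{b,c\in K_j}\|L_bL_cg\|_2^2.\tag{7}$$

Define $\psi^b$ like $\psi$, but with $\Delta_v$ replaced by 0 for $v\in V_b$. Define $\psi^{bc}$ in the same way using $V_b\cup V_c$. A vertex $v\in R\setminus V_b$ is neither an ancestor nor a descendant of $b$. So $\psi^b$ and $\psi^{bc}$ do not depend on the seeds in $V_b$, and $L_b$ annihilates their conditional expectations given $\omega$. It follows that, for distinct $b,c\in K_j$,

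$$\|L_bg\|_2\le\|\psi-\psi^b\|_2,\qquad\|L_bL_cg\|_2\le\|\psi-\psi^b-\psi^c+\psi^{bc}\|_2.$$

Condition on $a$, and let $a_b$ be its restriction to $R\cap V_b$. Averaging over $\sigma$ turns the squares of these differences into the terms of Lemma 5.2. Hence (7) is at most 66.

Put $\lambda(U,K)=(h+|U\cap K|)^2$. By Cauchy–Schwarz, $\lambda(U,K)\le2h^2+2h\sum_j|U\cap K_j|^2$. Therefore

$$\sum_U\lambda(U,K)\,\|g_U\|_2^2\le134h^2.\tag{8}$$

*Step 3: averaging over $K$.* Fix a closed $U$ and list its vertices with ancestors first. If $U\not\subseteq K$, then some vertex of $U$ is marked. The first marked vertex is in position $i$ with probability at most $\delta$, and in that case $|U\cap K|\ge i-1$. Hence

$$\mathbf E_K\Big[\frac{\mathbf 1_{U\not\subseteq K}}{\lambda(U,K)}\Big]\le\sum_{i\ge1}\frac\delta{(h+i-1)^2}\le\frac{2\delta}h.$$

Since $g^{(K)}_U=0$ for $U\subseteq K$, Cauchy–Schwarz gives

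$$\big\|\mathbf E_K\,g^{(K)}_U\big\|_2^2\le\frac{2\delta}h\,\mathbf E_K\big[\lambda(U,K)\|g^{(K)}_U\|_2^2\big].$$

Summing over $U$ and using (8), we get $\|\mathbf E_Kg^{(K)}\|_2^2\le268h\delta$. Finally, averaging (6) over $K$ gives

$$\mathbb{NS}_\delta(f)\le\sqrt2\,\|\mathbf E_Kg^{(K)}\|_2\le24\sqrt{h\delta}.\qquad\square$$

**Theorem 5.4** *Let $\mathrm{td}(G)\le h$ and $0<\epsilon<1$. Under any $G$-field, every function $f$ of $k$ threshold functions can be approximated to squared error $\epsilon$ at order $O(hk^2/\epsilon^2)$, and to $L_1$ error $\epsilon$ at order $O(hk^2\log(2/\epsilon)/\epsilon^2)$.*

**Proof:** A union bound gives $\mathbb{NS}_\delta(f)\le24k\sqrt{h\delta}$. By Proposition 5.1, $\sum_{|U|\le d}f_U$ has order $d$. Following [KOS04], take $\delta=1/d$ in (5). The squared error of this approximator is then at most $\frac2{1-1/e}\cdot24k\sqrt{h/d}$.

For $L_1$ we use the smoothing argument of [FKV17]. The function $Tf=\mathbf E[f(x')\mid x]=\sum_U(1-\delta)^{|U|}f_U$ takes values in $[-1,1]$, so $\mathbf E|f-Tf|=2\,\mathbb{NS}_\delta(f)$. Discarding its terms with $|U|>d$ changes it by at most $(1-\delta)^d$ in $L_2$. Take $\delta=\epsilon^2/(96^2hk^2)$ and $d=\lceil\ln(2/\epsilon)/\delta\rceil$. □

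Combined with Theorem 1.1, this gives the learning guarantee of Section 1.3.

## 6 Conclusions

When the interactions are arbitrary, constant-degree regression learns threshold functions on exactly the graph families of bounded treedepth. On forests, the worst-case degree for constant error is proportional to the treedepth, and on paths it is $\Theta(\log n)$.

Three questions remain open here. For general graphs our bounds on $\mathrm{ord}(G)$ can be a square apart, and we do not know the best exponent. We do not know whether the treewidth bound of Theorem 4.3 holds, up to a constant factor, with attribute sets of polynomial size. Finally, Theorem 3.2 shows that chains with $q$ states can require order $\Omega(q)$, and it would be interesting to know whether $O(q)$ suffices regardless of the length of the chain.
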